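# A Short Proof of Model-Free, Regret-Optimal Best Policy Identification in Online CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wei and Ying (2023) introduced Pruning-Refinement-Identification (PRI), a model-free scheme for online constrained Markov decision processes (CMDPs). For well-separated instances, their main theorem gives $\tilde{\mathcal O}(H\sqrt K)$ regret, zero constraint violation, and a feasible, $\tilde{\mathcal O}(1/\sqrt K)$-optimal output policy with at most $N$ stochastic decisions. Here $H$ is the episode length, $K$ the number of episodes and $N$ the number of constraints. We give a short, self-contained proof of all these guarantees, keeping the three phases of PRI and simplifying each one. Pruning repeatedly deletes the action whose removal appears to cost least. Refinement solves one optimistic linear program per episode. Identification needs no new episodes and follows from an exact cancellation. Apart from the Bellman equations, the only result we quote is the Azuma–Hoeffding inequality. The failure probability improves from $\tilde{\mathcal O}(K^{-1/2})$ to $3K^{-2}$.

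## 1 Introduction

In a CMDP, an agent maximizes its expected reward while keeping $N$ expected utilities above given thresholds (Altman, 1999). Optimal policies must randomize in general. Model-free primal-dual methods such as Triple-Q (Wei et al., 2022) play deterministic policies, so their guarantees apply only to an average over the whole run. Zhou, Wei and Ying (2023), henceforth ZWY, proposed PRI to extract a single good policy while keeping the regret small.

Their proof starts from the regret and violation theorems for Triple-Q. It builds hypothesis tests on them, amplifies the tests by majority votes, and ends with a perturbation argument for occupancy measures. We ask:

> **Can the guarantees of PRI be proved directly, by elementary arguments?**

They can, and three observations do most of the work.

- **Pruning needs no tests.** While more than $HS+N$ actions remain, where $S$ is the number of states, some action can be deleted at no cost. The deletion that looks best therefore costs at most twice the estimation error. Separation is used once, after pruning has ended.
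- **Pruning needs only a crude learner.** Q-learning with a constant step size and no bonus suffices. Its regret bound comes from summing the entries of the Q-table.
- **Identification is an identity.** The advantages of the policy obtained by normalizing visit counts sum to exactly zero over the data. This ties its value to the average return already collected, so one bound on that average gives all the performance guarantees.

**Scope.** We prove every guarantee of ZWY's main theorem (their Theorem 4.4), under the same assumptions and with the same order of memory. The algorithm is the simplified PRI of Section 4, not their pseudocode verbatim. Some change to that pseudocode is unavoidable, because its refinement program is infeasible on some instances that satisfy the hypotheses (Appendix E). Their lower bound is a separate theorem, which we do not revisit.

## 2 Related Work

**Best policy identification in CMDPs.** We take from ZWY the three-phase plan, the decomposition into greedy policies, the use of tightened constraints and the normalization of visit counts. Limited stochasticity is due to Koole (1988) and Ross (1989). Jiang and Ye (2024) also eliminate variables to find an optimal basis, but they estimate the transition kernel. Tran et al. (2026) prove model-free last-iterate guarantees at a slower rate. We know of no other proof of ZWY's theorem. Table 1 compares theirs with ours.

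**Model-based and model-free algorithms for online CMDPs.** Liu et al. (2026) obtain near-optimal sample complexity with a model-based method. Ghosh et al. (2022) and Zhou (2026) obtain $\sqrt K$ regret in linear CMDPs. In the tabular case, the leading terms of these bounds grow with the numbers of states and actions.

**Techniques.** Reducing a CMDP to unconstrained problems by learning the multipliers online is standard (Le et al., 2019; Miryoosefi et al., 2019), and we use the gradient argument of Zinkevich (2003). Optimistic initialization of Q-learning was analyzed by Even-Dar and Mansour (2001). Our analysis of it unrolls the updates as in Jin et al. (2018) and charges losses to the decrease of the table, in the spirit of Strehl et al. (2006). Refinement is the optimistic linear program of Agrawal and Devanur (2014). The variable $Y_k$ in Appendix D comes from the performance difference lemma (Kakade and Langford, 2002). We prove everything we use from these works.

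*Table 1: The two proofs.*

| | ZWY | This paper |
|---|---|---|
| Base learner | Triple-Q, with its theorems quoted | Plain Q-learning, analyzed in full |
| Pruning | Count thresholds, two kinds of tests, nested majority votes | Keep the best-scoring deletion |
| Separation | Used in every test | Used once |
| Refinement | Rounds of forced exploration, with a floor on the weights | Optimism |
| Identification | $K$ more episodes and a perturbation argument | An identity on the existing data |

## 3 Problem Formulation

An episodic CMDP has $S$ states, $A$ actions, horizon $H$, initial state $x_{ini}$ and unknown transition kernels $\mathbb P_h$. Taking action $a$ in state $x$ at step $h$ yields a reward and $N\ge1$ utilities, which we collect in the vector
$$c_h(x,a)=\big(r_h(x,a),g^{(1)}_h(x,a),\dots,g^{(N)}_h(x,a)\big)\in[0,1]^{N+1}.$$
Coordinates are numbered $0,\dots,N$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. The *return* of an episode is $\sum_h c_h(x_h,a_h)$.

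A policy $\pi$ consists of one *decision* $\pi_h(\cdot|x)$ for each pair $(h,x)$. A decision is *greedy* if it is a point mass and *stochastic* otherwise. A policy is greedy if all its decisions are. The vector value functions satisfy $\mathbf V^\pi_{H+1}=0$ and
$$\mathbf Q^\pi_h(x,a)=c_h(x,a)+\sum_{x'}\mathbb P_h(x'|x,a)\mathbf V^\pi_{h+1}(x'),\qquad \mathbf V^\pi_h(x)=\sum_a\pi_h(a|x)\mathbf Q^\pi_h(x,a).\tag{1}$$
We write the expected return as $z(\pi)=\mathbf V^\pi_1(x_{ini})=(V_1^\pi,W_1^{\pi,1},\dots,W_1^{\pi,N})$.

Given thresholds $\rho^{(n)}\in[0,H]$, let $V^*$ be the maximum of $V_1^\pi$ subject to $W_1^{\pi,n}\ge\rho^{(n)}$ for all $n$. *Slater's condition* with constant $\delta>0$ says that some policy has $W_1^{\pi,n}\ge\rho^{(n)}+\delta$ for all $n$. It implies $\rho^{(n)}+\delta\le H$. If $\pi_k$ is played in episode $k$, then
$$\mathrm{Regret}(K)=KV^*-\mathbb E\sum_{k=1}^K V_1^{\pi_k},\qquad \mathrm{Violation}^n(K)=K\rho^{(n)}-\mathbb E\sum_{k=1}^K W_1^{\pi_k,n}.$$

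Put $\iota=2\log K$. We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in the following form. If $X_1,\dots,X_s$ is an adapted sequence and $X_i$ lies in a fixed interval of length $\ell_i$, then
$$\sum_i\big(X_i-\mathbb E[X_i\mid\text{past}]\big)\le\sqrt{\iota\textstyle\sum_i\ell_i^2}\quad\text{with probability at least }1-K^{-4}.\tag{2}$$
The same holds with $-X_i$ in place of $X_i$. Each subroutine is analyzed conditionally on the history before it starts.

## 4 Simplified PRI (Pruning-Refinement-Identification)

We begin with two structural facts. An *action space* $\mathcal D$ assigns a nonempty set of actions $\mathcal D_{h,x}$ to each $(h,x)$. We view it as a set of triples $(h,x,a)$, so $|\mathcal D|\le d:=HSA$. A pair $(h,x)$ is *branching* if $|\mathcal D_{h,x}|\ge2$. A *reduction* of $\mathcal D$ deletes one action at one branching pair. Let $\Pi_{\mathcal D}$ be the set of policies that use only $\mathcal D$, and let $Z_{\mathcal D}=\{z(\pi):\pi\in\Pi_{\mathcal D}\}$.

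The occupancy measure $q_h(x,a)=\Pr(x_h=x,a_h=a)$ of a policy satisfies the $HS$ flow equations
$$\sum_a q_1(x,a)=\mathbb I(x=x_{ini}),\qquad \sum_a q_{h+1}(x,a)=\sum_{x',a'}\mathbb P_h(x|x',a')\,q_h(x',a').\tag{3}$$
Conversely, by induction on $h$, a nonnegative solution supported on $\mathcal D$ is the occupancy measure of any $\pi\in\Pi_{\mathcal D}$ with $\pi_h(\cdot|x)\propto q_h(x,\cdot)$ wherever $q_h(x,\cdot)\neq0$. Since $z(\pi)=\sum_{h,x,a}q_h(x,a)c_h(x,a)$, the set $Z_{\mathcal D}$ is compact and convex.

**Lemma 4.1 (Limited Stochasticity).** *If $|\mathcal D|>HS+N$ and $z\in Z_{\mathcal D}$, then there are a reduction $\mathcal D'$ of $\mathcal D$ and a point $z'\in Z_{\mathcal D'}$ with $z'\ge z$.*

Call $\mathcal D$ *sparse* if $|\mathcal D|\le HS+N$. A sparse space has at most $N$ branching pairs. Since $s\le2^{s-1}$ for integers $s\ge1$, it has $M=\prod_{h,x}|\mathcal D_{h,x}|\le2^N$ greedy policies, which we denote by $\pi^1,\dots,\pi^M$.

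**Lemma 4.2 (Decomposition).** *For every $\pi\in\Pi_{\mathcal D}$ there is a probability vector $\alpha$ such that $\mathbf V_h^\pi=\sum_m\alpha_m\mathbf V_h^{\pi^m}$ and $\mathbf Q_h^\pi=\sum_m\alpha_m\mathbf Q_h^{\pi^m}$ for all $h$.*

Both lemmas are proved in Appendix A. The algorithm uses the parameters
$$\epsilon=\frac{\log^2K}{\sqrt K},\qquad \tau=K^{-1/60},\qquad T=\lceil K^{1/8}\rceil,\qquad B=\frac{2H}{\tau},\qquad R=H(1+NB).$$
It measures the quality of an action space by the penalized value
$$F(\mathcal D)=\max_{z\in Z_{\mathcal D}}\phi(z),\qquad \phi(z)=z_0-B\sum_{n=1}^N\big(\rho^{(n)}+2\tau-z_n\big)_+,$$
which the subroutine Score estimates. This value is defined even when $\mathcal D$ contains no feasible policy, so that case needs no separate treatment.

**Algorithm 1: Simplified PRI, with $K$ episodes in total**

1. **Pruning.** Start with the full action space $\mathcal D$. While $\mathcal D$ is not sparse, run Score on every reduction of $\mathcal D$ and replace $\mathcal D$ by one with the highest score.

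2. **Refinement.** In each of the remaining $K'$ episodes, let $n_m$ be the number of earlier plays of $\pi^m$ in this phase and $\hat z_m$ their average return. Put $U_m=\min\{H,\ \hat z_m+H\sqrt{\iota/n_m}\}$ coordinatewise, with $U_m=(H,\dots,H)$ if $n_m=0$. Over probability vectors $\alpha$, solve
$$\max_\alpha\ \sum_m\alpha_mU_{m,0}\quad\text{subject to}\quad\sum_m\alpha_mU_{m,n}\ge\rho^{(n)}+\epsilon\quad(1\le n\le N),\tag{4}$$
taking any $\alpha$ if (4) is infeasible. Draw $m\sim\alpha$ and play $\pi^m$.

3. **Identification.** Let $N_h(x,a)$ count the visits to $(h,x,a)$ during refinement. Output $\tilde\pi_h(a|x)=N_h(x,a)/\sum_{a'}N_h(x,a')$. At an unvisited pair, use any action in $\mathcal D_{h,x}$.

**Algorithm 2: Score($\mathcal D$)**

Set $\lambda^1=0\in\mathbb R^N$, $\eta=T^{-2/3}$ and $\gamma=B/(H\sqrt T)$. For each frame $j=1,\dots,T$:

1. Put $f=r+\sum_n\lambda^j_ng^{(n)}$ and reset $\hat Q_h(x,a)=R$ on $\mathcal D$. Throughout, $\hat V_h(x)=\max_{a\in\mathcal D_{h,x}}\hat Q_h(x,a)$ and $\hat V_{H+1}=0$.

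2. Play $T$ episodes. At step $h$, take the first action $a_h$ attaining $\hat V_h(x_h)$, observe $x_{h+1}$, and update
$$\hat Q_h(x_h,a_h)\leftarrow(1-\eta)\hat Q_h(x_h,a_h)+\eta\big(f_h(x_h,a_h)+\hat V_{h+1}(x_{h+1})\big).$$

3. Let $y^j$ be the average return of the frame. Let $\lambda_n^{j+1}$ be the projection of $\lambda^j_n-\gamma(y^j_n-\rho^{(n)}-2\tau)$ onto $[0,B]$.

After the last frame, output $\phi\big(\frac1T\sum_jy^j\big)$.

The algorithm is model-free. It estimates no transition probabilities and, like the original PRI, keeps $\mathcal O(HSA+N2^N)$ statistics.

Following ZWY, define
$$\sigma_{\mathcal D}=\min_{z\in Z_{\mathcal D}}\max\Big\{V^*-z_0,\ \max_n\big(\rho^{(n)}-z_n\big)\Big\},\qquad \sigma_{\min}=\min\{\sigma_{\mathcal D}:\sigma_{\mathcal D}>0\},$$
with $\min\emptyset=\infty$. We have $\sigma_{\mathcal D}\ge0$, with equality exactly when $\Pi_{\mathcal D}$ contains an optimal policy. The CMDP is *well separated* if $\sigma_{\min}$ is bounded below by a positive constant that does not depend on $K$. This holds for every fixed CMDP, since there are finitely many action spaces. ZWY also state the definition with the tightened thresholds $\rho^{(n)}+\epsilon$, and our proof covers that version too (Remark B.3).

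**Theorem 4.3.** *Suppose the CMDP is well separated and satisfies Slater's condition with constant $\delta$. For all sufficiently large $K$, Algorithm 1 has the following properties.*

- *$\mathrm{Regret}(K)\le\frac{4H}{\delta}\sqrt K\log^2K=\tilde{\mathcal O}(H\sqrt K)$, and $\mathrm{Violation}^n(K)\le0$ for all $n$.*
- *With probability at least $1-3K^{-2}$,*
$$V_1^{\tilde\pi}\ge V^*-\frac{4H\log^2K}{\delta\sqrt K}\qquad\text{and}\qquad W_1^{\tilde\pi,n}\ge\rho^{(n)}\ \text{ for all }n.$$
- *The policy $\tilde\pi$ always has at most $N$ stochastic decisions.*

ZWY use a budget of $\tilde K=2K+\tilde{\mathcal O}(K^{1/4})$ episodes. Applying Theorem 4.3 with $\tilde K$ in place of $K$ gives their statement, with the same order of regret, $H\sqrt K\log^2K/\delta$, as in their proof. The algorithm needs to know neither $\delta$ nor $\sigma_{\min}$.

## 5 Analysis

The analysis has two error scales, one for Score and one for the last two phases:
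$$\beta=3dR\sqrt\iota\,T^{-1/3},\qquad w=H\sqrt{2^{N+1}\iota/K}.$$
"Sufficiently large $K$" means that
$$\begin{gathered}
d^2T^2\le\sqrt K,\qquad 3(N+1)2^N\le K,\qquad 10w\le\epsilon\le\tau,\\
2d\beta\le\tau,\qquad 2\tau\le\delta,\qquad 3H\tau<\delta\sigma_{\min}.
\end{gathered}\tag{5}$$
These inequalities all hold eventually; note that $\beta=\tilde{\mathcal O}(K^{-1/40})=o(\tau)$. We assume (5) from now on. In particular $K\ge12$, so $\sqrt K\le K/2$.

Define the target vector
$$\theta(t)=\Big(V^*-\frac{3Ht}{\delta},\ \rho^{(1)}+t,\ \dots,\ \rho^{(N)}+t\Big),$$
and let $\bar y$ be the average return during refinement. The next three theorems say that the target survives pruning, that $\bar y$ nearly reaches it, and that $z(\tilde\pi)$ nearly reaches $\bar y$. They are proved in Appendices B, C and D.

**Theorem 5.1 (Pruning).** *Pruning uses at most $d^2T^2\le\sqrt K$ episodes and returns a sparse $\mathcal D$. With probability at least $1-K^{-2}$, some $z\in Z_{\mathcal D}$ satisfies $z\ge\theta(\epsilon)$.*

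**Theorem 5.2 (Refinement).** *Let $\mathcal D$ be sparse and $K/2\le K'\le K$. If some $z\in Z_{\mathcal D}$ satisfies $z\ge\theta(\epsilon)$, then $\bar y\ge\theta(\epsilon)-7w$ with probability at least $1-K^{-2}$.*

**Theorem 5.3 (Identification).** *Let $\mathcal D$ be sparse and $K/2\le K'\le K$. Then $z(\tilde\pi)\ge\bar y-3w$ with probability at least $1-K^{-2}$. This holds for any adaptive rule that chooses actions from $\mathcal D$ in the $K'$ episodes.*

**Proof of Theorem 4.3.** The policy $\tilde\pi$ lies in $\Pi_{\mathcal D}$ and $\mathcal D$ is sparse, so $\tilde\pi$ has at most $N$ stochastic decisions.

With probability at least $1-3K^{-2}$, the conclusions of all three theorems hold. On this event,
$$z(\tilde\pi)\ge\theta(\epsilon)-10w\ge\theta(\epsilon)-\epsilon\ge\Big(V^*-\frac{4H\epsilon}{\delta},\ \rho^{(1)},\dots,\rho^{(N)}\Big),\tag{6}$$
where the last step uses $\delta\le H$. This is the second claim.

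On the same event, the total return of all $K$ episodes is at least
$$K'\bar y\ge K\bar y-H\sqrt K\ge K\big(\theta(\epsilon)-8w\big).$$
Returns are nonnegative and $\theta(\epsilon)\le H$, so the complementary event costs at most $HK\cdot3K^{-2}\le Kw$ in expectation. Hence $\mathbb E\sum_kz(\pi_k)\ge K(\theta(\epsilon)-\epsilon)$. The last inequality in (6) now gives the regret and violation bounds. ∎

The proof uses $\epsilon$ only through $10w\le\epsilon\le\tau$. We kept ZWY's value, which absorbs the dependence on $H$ and $N$ into a power of $\log K$, as their proof does. Taking $\epsilon=10w$ instead gives regret $\mathcal O\big(H^2\sqrt{2^NK\log K}/\delta\big)$ as soon as $K$ exceeds a polynomial in $H$, $S$, $A$, $2^N$, $1/\delta$ and $1/\sigma_{\min}$. We have not tried to lower its degree.

## 6 Conclusions

The guarantees of PRI follow from a dimension count, a slow Q-learner, an optimistic linear program and one cancellation. The argument needs no earlier regret theorem, no uniqueness or nondegeneracy of the optimum, and no lower bound on visitation probabilities or mixing weights. As in ZWY, the numbers of states and actions enter the bounds only through the threshold on $K$.

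## A Proofs of the Technical Lemmas

### A.1 Proof of Lemma 4.1 (Limited Stochasticity)

Let $q$ be an occupancy measure on $\mathcal D$ with expected return $z$. Consider $u\in\mathbb R^{\mathcal D}$ subject to the homogeneous version of (3) and to $\langle u,g^{(n)}\rangle=0$ for all $n$. These are $HS+N<|\mathcal D|$ equations, so they have a solution $u\ne0$. Choose its sign so that $\langle u,r\rangle\ge0$.

At the first step $h$ with $u_h\neq0$, we have $\sum_au_h(x,a)=0$ for every $x$. So $u$ has a negative entry at a branching pair. Take the largest $t\ge0$ for which $q+tu$ is nonnegative at all branching pairs. One of those entries is then zero.

At a non-branching pair, the only entry of $q+tu$ equals the right side of (3), so it is nonnegative by induction on $h$. Thus $q+tu$ is an occupancy measure on a reduction of $\mathcal D$. It has the same utilities as $q$ and at least the same reward. ∎

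### A.2 Proof of Lemma 4.2 (Decomposition)

This is ZWY's argument. Before the episode, draw an action from $\pi_h(\cdot|x)$ independently for every $(h,x)$. Let $\alpha_m$ be the probability that the draws form $\pi^m$. An episode visits no pair $(h,x)$ twice, so following the draws produces the same trajectory law as following $\pi$, from any starting state or state-action pair. Taking expected returns gives both identities. ∎

## B Proof of Theorem 5.1 (Pruning)

We first analyze one frame of Score. Its reward $f$ takes values in $[0,R/H]$. Let $Q^f_h,V^f_h\in[0,R]$ be the optimal value functions of the unconstrained MDP with reward $f$ and action space $\mathcal D$.

**Lemma B.1.** *With probability at least $1-dTK^{-4}$, the average $f$-reward per episode in the frame is at least $V_1^f(x_{ini})-2\beta/3$.*

**Proof.** Let $G_k$ be the $f$-reward of episode $k$, and let $v_k$ be the value of $\hat V_1(x_{ini})$ when that episode starts. The update at step $h$ changes one entry of the table by
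$$\eta\big(f_h(x_h,a_h)+\hat V_{h+1}(x_{h+1})-\hat V_h(x_h)\big),$$
where both values of $\hat V$ are those at the start of the episode. These changes telescope to $\eta(G_k-v_k)$. The entries stay nonnegative and initially sum to at most $dR$. Therefore
$$\sum_{k=1}^T(v_k-G_k)\le dR/\eta.\tag{7}$$

It remains to bound $v_k$ from below. Fix $(h,x,a)\in\mathcal D$. We may draw in advance the i.i.d. states $x'_1,x'_2,\dots$ that follow its successive visits. Put $\xi_i=f_h(x,a)+V^f_{h+1}(x'_i)-Q^f_h(x,a)$, which has mean zero and lies in an interval of length $R$. After $s$ visits,
$$\hat Q_h(x,a)=(1-\eta)^sR+\sum_{i=1}^sp_i\big(f_h(x,a)+\hat V^{(i)}_{h+1}(x'_i)\big),\qquad p_i=\eta(1-\eta)^{s-i},$$
where $\hat V^{(i)}$ is the value of $\hat V$ at the $i$th visit. Since $(1-\eta)^s+\sum_ip_i=1$ and $R\ge Q^f_h(x,a)$,
$$\hat Q_h(x,a)-Q^f_h(x,a)\ge\sum_ip_i\xi_i+\sum_ip_i\big(\hat V^{(i)}_{h+1}-V^f_{h+1}\big)(x'_i).$$

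We have $\sum_ip_i^2\le\eta$. By (2), with the stated probability, $\sum_ip_i\xi_i\ge-R\sqrt{\eta\iota}$ for every triple and every $s\le T$. Backward induction on $h$ then gives $\hat V_h\ge V_h^f-(H-h+1)R\sqrt{\eta\iota}$ at all times. Combining this with (7) and $\eta=T^{-2/3}$,
$$V_1^f(x_{ini})-\frac1T\sum_kG_k\le HR\sqrt{\eta\iota}+\frac{dR}{\eta T}\le\frac{2\beta}3.\qquad∎$$

**Lemma B.2.** *For any action space $\mathcal D$, we have $|\mathrm{Score}(\mathcal D)-F(\mathcal D)|\le\beta$ with probability at least $1-(dT^2+N+1)K^{-4}$.*

**Proof.** Let $\hat y=\frac1T\sum_jy^j$, so the score is $\phi(\hat y)$. Put $L(z,\lambda)=z_0+\sum_n\lambda_n(z_n-\rho^{(n)}-2\tau)$. Then $\phi(z)=\min_{\mu\in[0,B]^N}L(z,\mu)$.

*Lower bound.* Lemma B.1, applied to each of the $T$ frames, gives
$$L(y^j,\lambda^j)\ge\max_{z\in Z_{\mathcal D}}L(z,\lambda^j)-2\beta/3\ge F(\mathcal D)-2\beta/3.$$
Let $s^j_n=y^j_n-\rho^{(n)}-2\tau$, which lies in $[-H,H]$ because $2\tau\le\delta$. Projection does not increase distances, so for every $\mu\in[0,B]^N$,
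$$(\lambda_n^{j+1}-\mu_n)^2\le(\lambda_n^j-\mu_n)^2-2\gamma(\lambda^j_n-\mu_n)s^j_n+\gamma^2H^2.$$
Summing over $j$ gives
$$\frac1T\sum_j(\lambda_n^j-\mu_n)s_n^j\le\frac{B^2}{2\gamma T}+\frac{\gamma H^2}{2}=\frac{BH}{\sqrt T}.$$
Summing over $n$ and using $NBH/\sqrt T\le\beta/3$, we get
$$L(\hat y,\mu)\ge\frac1T\sum_jL(y^j,\lambda^j)-\frac\beta3\ge F(\mathcal D)-\beta.$$
Minimizing over $\mu$ gives $\phi(\hat y)\ge F(\mathcal D)-\beta$.

*Upper bound.* Each of the $T^2$ episodes follows a policy in $\Pi_{\mathcal D}$ that is determined when the episode starts. By convexity, the average $z$ of their expected returns lies in $Z_{\mathcal D}$. Applying (2) to each coordinate gives $\hat y\le z+H\sqrt\iota/T$. Hence
$$\phi(\hat y)\le\phi(z)+(1+NB)H\sqrt\iota/T\le F(\mathcal D)+\beta.\qquad∎$$

**Proof of Theorem 5.1.** There are at most $d$ deletions, each chosen among at most $d$ candidates. So Score is called at most $d^2$ times, for $T^2$ episodes each. By Lemma B.2 and (5), all scores are accurate to within $\beta$, except with probability $d^2(dT^2+N+1)K^{-4}\le K^{-2}$. Assume they are.

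Let $\mathcal D_0$ be the full action space. Mix the expected returns of an optimal policy and a Slater policy, with weight $2\tau/\delta$ on the latter. The resulting point of $Z_{\mathcal D_0}$ incurs no penalty, so $F(\mathcal D_0)\ge(1-2\tau/\delta)V^*$.

The function $\phi$ is nondecreasing in each coordinate. By Lemma 4.1, at every stage some reduction therefore preserves $F$. The highest-scoring reduction thus lowers $F$ by at most $2\beta$, and all deletions together lower it by at most $2d\beta\le\tau$. So the final $Z_{\mathcal D}$ contains a point $z$ with
$$\phi(z)\ge(1-2\tau/\delta)V^*-\tau.$$
Its reward satisfies $z_0\ge\phi(z)\ge V^*-3H\tau/\delta$. Its penalty $z_0-\phi(z)$ is at most $H+\tau\le B\tau$, so $z_n\ge\rho^{(n)}+\tau$ for all $n$. In other words, $z\ge\theta(\tau)$.

We now use separation. The point $z$ shows that $\sigma_{\mathcal D}\le3H\tau/\delta<\sigma_{\min}$. Hence $\sigma_{\mathcal D}=0$, and $Z_{\mathcal D}$ also contains a point $z^*\ge\theta(0)$. Since $\theta$ is affine and $\epsilon\le\tau$, the point $(1-\epsilon/\tau)z^*+(\epsilon/\tau)z$ of $Z_{\mathcal D}$ is at least $\theta(\epsilon)$. ∎

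**Remark B.3.** Suppose $\sigma_{\min}$ is instead defined for the CMDP with thresholds $\rho^{(n)}+\epsilon$. Only the last paragraph changes. The same $z$ gives $\sigma_{\mathcal D}\le3H\tau/\delta$, so $\Pi_{\mathcal D}$ contains an optimal policy of that CMDP. By the mixing argument above, its reward is at least $(1-\epsilon/\delta)V^*$. Its expected return is therefore at least $\theta(\epsilon)$.

## C Proof of Theorem 5.2 (Refinement)

The successive returns of each $\pi^m$ may be drawn in advance as an i.i.d. sequence. Apply (2) in both directions to every policy, coordinate and sample size. Except with probability $2(N+1)MK\cdot K^{-4}$, in every episode
$$0\le U_m-z(\pi^m)\le2H\sqrt{\iota/\max\{1,n_m\}}\qquad\text{for all }m.\tag{8}$$

In episode $k$ of this phase, let $\alpha^k$ and $U^k_m$ be the quantities in (4), let $m_k$ be the index drawn, and let $y_k$ be the return. Put $b_k=U^k_{m_k}-z(\pi^{m_k})$. The vector $y_k+b_k$ has coordinates in $[-H,2H]$. Its conditional mean given the earlier episodes is $\sum_m\alpha^k_mU^k_m$. By (2), except with probability $(N+1)K^{-4}$,
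$$\sum_k(y_k+b_k)\ge\sum_k\sum_m\alpha_m^kU_m^k-3H\sqrt{\iota K'}.\tag{9}$$
By (5), inequalities (8) and (9) hold together with probability at least $1-K^{-2}$. Assume they do.

By the hypothesis and Lemma 4.2, some probability vector $\alpha^*$ has $\sum_m\alpha_m^*z(\pi^m)\ge\theta(\epsilon)$. By (8), $\alpha^*$ is feasible for (4) in every episode, with objective at least $V^*-3H\epsilon/\delta$. Hence the optimizer satisfies $\sum_m\alpha_m^kU_m^k\ge\theta(\epsilon)$.

Next, $\sum_{i=0}^{s-1}\max\{1,i\}^{-1/2}\le2\sqrt s$ for every $s$. So (8) and the Cauchy–Schwarz inequality over $m$ give $\sum_kb_k\le4H\sqrt{\iota MK'}$. Substituting both bounds into (9),
$$\bar y\ge\theta(\epsilon)-7H\sqrt{\iota M/K'}\ge\theta(\epsilon)-7w.\qquad∎$$

## D Proof of Theorem 5.3 (Identification)

For $\pi\in\Pi_{\mathcal D}$, let $\Delta_h^\pi(x,a)=\mathbf Q_h^\pi(x,a)-\mathbf V_h^\pi(x)$ be the advantage. For episode $k$, with trajectory $(x^k_h,a^k_h)_h$ and return $y_k$, define
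$$Y_k(\pi)=y_k-\sum_h\Delta_h^\pi(x_h^k,a_h^k)-z(\pi).$$
Rearranging the sum gives
$$Y_k(\pi)=\sum_h\Big(c_h(x_h^k,a_h^k)+\mathbf V_{h+1}^\pi(x_{h+1}^k)-\mathbf Q_h^\pi(x_h^k,a_h^k)\Big).$$
For fixed $\pi$, equation (1) shows that $Y_k(\pi)$ has conditional mean zero given the earlier episodes, however the actions are chosen.

On $\mathcal D$, the advantage vanishes at non-branching pairs, and there are at most $N$ branching pairs. So each coordinate of $Y_k(\pi)$ lies in a fixed interval of length $(2N+1)H\le3\cdot2^{N/2}H$. Apply (2) to each coordinate for each greedy policy. Except with probability $(N+1)MK^{-4}\le K^{-2}$,
$$\frac1{K'}\sum_kY_k(\pi)\le3H\sqrt{2^N\iota/K'}\le3w\tag{10}$$
for $\pi=\pi^1,\dots,\pi^M$.

By Lemma 4.2, every $\pi\in\Pi_{\mathcal D}$ satisfies $Y_k(\pi)=\sum_m\alpha_mY_k(\pi^m)$ on every trajectory, with weights that do not depend on $k$. On the same event, (10) therefore holds for all $\pi\in\Pi_{\mathcal D}$ at once, including the data-dependent policy $\tilde\pi$.

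Finally, $N_h(x,\cdot)$ is a multiple of $\tilde\pi_h(\cdot|x)$, and $\sum_a\tilde\pi_h(a|x)\Delta_h^{\tilde\pi}(x,a)=0$ by (1). Hence
$$\sum_k\sum_h\Delta_h^{\tilde\pi}(x_h^k,a_h^k)=\sum_{h,x}\sum_aN_h(x,a)\,\Delta_h^{\tilde\pi}(x,a)=0.$$
At $\pi=\tilde\pi$, the left side of (10) is thus exactly $\bar y-z(\tilde\pi)$. ∎

## E Two Examples Concerning the Original Pseudocode

These examples explain two of our departures from ZWY and are not used in the proof. Each has $H=1$, one state and two actions.

**A slack constraint.** Take $r=(1,0)$, $g^{(1)}=(0,1)$, $g^{(2)}=(1,1)$ and $\rho^{(1)}=\rho^{(2)}=1/2$. Slater's condition holds, and the instance is well separated under either definition. If the original pruning phase leaves one action, PRI outputs a policy that is infeasible or $1/2$-suboptimal. If it leaves both, the program Decomposition-Opt requires every estimated utility to be within $o(1)$ of its threshold, on both sides. The second utility always equals $1$, so this program is infeasible for large $K$. One-sided constraints, as in (4), avoid the problem.

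**Tightening can destroy separation.** Take $N=1$, $r=(1,0)$, $g^{(1)}=(1/2,1)$ and $\rho^{(1)}=1/2$. Here $\sigma_{\min}=1$. After the threshold is raised by $\epsilon$, the space containing only the first action has gap $\epsilon$, which tends to zero. So separation of the original CMDP does not imply separation of the tightened one, an implication used in Appendix D of ZWY. We avoid it by pruning at the coarser scale $\tau$ and interpolating down to $\epsilon$ at the end of Appendix B.
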